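# A Short Proof of the Remote Vector Gaussian Rate-Distortion Formula for Wireless Acoustic Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of a sensor node that describes its observations of a source to a neighbor, whose own measurement serves as side information. The signals are memoryless and jointly Gaussian, and the error covariance is bounded by a matrix $D$. Zahedi, Østergaard, Jensen, Naylor and Bech found the rate-distortion function when $D$ lies strictly above the error covariance at infinite rate and at or below the error covariance at zero rate. We give a short proof of their formula that quotes no coding theorem. The lower bound is one application of Jensen's inequality. The upper bound follows from the law of large numbers and a ratio of two volumes. No mixing matrix needs to be invertible.

## I. Introduction

In a multi-hop network of wireless microphones, each node holds a noisy recording of a sound source, together with estimates received from other nodes. It must summarize them for the next node, which has a recording of its own. Since transmission is costly, one wants the least rate at which the next node can reach a prescribed error covariance.

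The scalar version of this problem was solved in [4], and the vector version with mean-squared error in [5]. In [1], Zahedi et al. obtained the rate-distortion (RD) function under a covariance constraint. They replace the encoder's observations by a sufficient statistic, show in an appendix that a certain regression matrix is invertible, derive a single-letter lower bound, and match it with a Gaussian test channel. The same authors removed the invertibility assumption in [2, Corollary 1], using a short maximum-entropy lower bound, and treated a larger set of distortion matrices in [3].

In all three papers the upper bound stops at the test channel. The existence of a code is left to the Wyner–Ziv theorem [6], [7], which is needed here for a remote source and an unbounded, matrix-valued distortion. The shortest route to a code that we know of is that of Li and Anantharam [8]. It simulates the test channel exactly by a Poisson functional representation, controls the decoder by the Poisson matching lemma, and bounds the probability of excess distortion in terms of information densities.

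Our observation is that the test channel need not be simulated. The quantization error only has to be bounded and independent of the source, and its distribution is irrelevant. If the codewords are scattered uniformly over the whole space, an encoder that picks a nearby codeword has both properties automatically. This removes the need for a Markov lemma, a matching lemma or good lattices. The matrix algebra shrinks to three one-line identities, with no joint diagonalization.

The formula is not new, and the ingredients of our code have precedents. Binning comes from [6]. A Poisson codebook with random labels is used in [8], and translation-invariant Poisson codebooks are used for channel coding in [9]. Prescaling the source, making the quantization error independent of it, and treating the side information as a shift are the ideas behind the dithered nested lattice scheme of [10]. Quantizers whose error is independent of the input and confined to a prescribed set are studied in [11]. The closest of these to our argument are [8] and [10].

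Section II fixes the model. Section III recovers the reduction of [1] to a sufficient statistic. Section IV, which does not depend on that reduction, proves the formula. Section V closes with a discussion.

## II. Notation and Problem Formulation

Logarithms are natural. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Frobenius norm, and $\preceq,\prec$ for the semidefinite and definite orders. The conditional covariance of $x$ given $z$ is $\Sigma_{x|z}$.

The source $x\in\mathbb R^n$, the encoder's observation $y$ and the decoder's side information $z$ are zero-mean jointly Gaussian vectors of arbitrary finite dimensions. Capital letters $X,Y,Z,\dots$ denote blocks, that is, matrices whose $N$ columns come from independent copies of $(x,y,z)$.

A code consists of an encoder, which maps $Y$ to a message in $\{1,\dots,M\}$, and a decoder, which maps the message and $Z$ to an estimate $\hat X$. Its rate and distortion are

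$$
\frac1N\log M\qquad\text{and}\qquad \frac1N E\big[(X-\hat X)(X-\hat X)^T\big].
$$

The RD function $R(D)$ is the infimum of all $R$ such that, for every $\delta>0$, some code has rate at most $R$ and distortion $\preceq D+\delta I$.

In the network of [1], node $j$ transmits to node $k$. There $z=y_k$ is the measurement at node $k$, and $y$ stacks the measurement $y_j$ with the received estimates $\hat x_i,\hat x_l,\dots$. These are modeled as

$$
y_j=A_jx+n_j,\qquad y_k=A_kx+n_k,\qquad \hat x_i=A_ix+n_i,\quad\dots \tag{1}
$$

where, as in the proofs of [1], the noises are Gaussian and independent of each other and of $x$. Their covariances $\Sigma_j,\Sigma_k,\Sigma_i,\dots$ and the source covariance $\Sigma_x$ are nonsingular. For an estimate with distortion $D_i$, one has $A_i=I-D_i\Sigma_x^{-1}$ and $\Sigma_i=D_iA_i^T$.

## III. Conditional Sufficient Statistics

The next statement is Theorem III.2 of [1]; see also [12] for the case of side information at both ends. We prove it by the classical device of regenerating the part of the data that the statistic discards.

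**Theorem III.1.** *In the model (1), the RD function does not change if the encoder observes, in place of $y$, only*

$$
T_j=A_j^T\Sigma_j^{-1}y_j+D_i^{-1}\hat x_i+D_l^{-1}\hat x_l+\cdots .
$$

*Proof.* Since $A_i^T\Sigma_i^{-1}=D_i^{-1}$, the only term in the log-density of $(x,y)$ that involves both vectors is $x^TT_j$. Hence $E[x|y]$ is linear in $T_j$. The residual $\rho=y-E[y|T_j]$ is a function of $y$ uncorrelated with $T_j$, so it is uncorrelated with $x$. It is also uncorrelated with $n_k$. By joint Gaussianity, $\rho$ is independent of $(x,T_j,y_k)$.

Every code for $T_j$ is a code for $y$. Conversely, take a code for $y=E[y|T_j]+\rho$ and freeze the block of residuals at a fixed value. This gives a code for $T_j$ of the same rate. By independence, the mean of its distortion over the frozen value is the original distortion. By the law of large numbers, the average over some finite list of frozen values is as close to that mean as we wish. Use the corresponding codes on consecutive blocks. ∎

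## IV. Rate-Distortion Function

**Theorem IV.1.** *Let $(x,y,z)$ be zero-mean and jointly Gaussian, and let $\Sigma_{x|y,z}\prec D\preceq\Sigma_{x|z}$. Then*

$$
R(D)=\frac12\log\frac{|\Sigma_{x|z}-\Sigma_{x|y,z}|}{|D-\Sigma_{x|y,z}|}. \tag{2}
$$

The choice $y=T_j$, $z=y_k$ is the formula of [1]. By Theorem III.1, it is also the RD function for encoding $y_j,\hat x_i,\hat x_l,\dots$ jointly in the model (1).

Set

$$
K=\Sigma_{x|z}-\Sigma_{x|y,z},\qquad \Delta=D-\Sigma_{x|y,z}.
$$

The hypothesis reads $0\prec\Delta\preceq K$, so both matrices are invertible.

We start from the usual orthogonal decomposition [13], [1]. Conditional means of jointly Gaussian vectors are linear, so there are matrices $C$ and $F$ with

$$
w:=E[x|y,z]-E[x|z]=Cy-Fz. \tag{3}
$$

Then $x=E[x|z]+w+v$, where $w$ is independent of $z$, and $v$ is independent of $(y,z)$ with covariance $\Sigma_{x|y,z}$. It follows that $w\sim\mathcal N(0,K)$.

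Write the decoder's output as $\hat X=E[X|Z]+\hat W$. Then $X-\hat X=V+(W-\hat W)$, and the last term is a function of $(Y,Z)$. A code therefore has distortion $\preceq D$ if and only if

$$
E\big[(W-\hat W)(W-\hat W)^T\big]\preceq N\Delta. \tag{4}
$$

### A. Lower Bound

Let $g_\Sigma$ be the density of an $n\times N$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Consider a code satisfying (4), and let $\hat W_m$ be the value of $\hat W$ that the decoder would produce from message $m$. Given $Z$, the matrix $\hat W_m$ is constant and $W$ has density $g_K$. Thus $E[g_\Delta(W-\hat W_m)/g_K(W)]=\int g_\Delta=1$. Since $\hat W$ is always one of the $M$ matrices $\hat W_m$, we get

$$
\begin{aligned}
\log M&\ge\log E\,\frac{g_\Delta(W-\hat W)}{g_K(W)}\\
&\ge\frac N2\log\frac{|K|}{|\Delta|}+\frac12E\operatorname{tr}\big(K^{-1}WW^T\big)-\frac12E\operatorname{tr}\big(\Delta^{-1}(W-\hat W)(W-\hat W)^T\big)\\
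&\ge\frac N2\log\frac{|K|}{|\Delta|},
\end{aligned}
$$

where the second step is Jensen's inequality. The third holds because the first trace has mean $nN$ and, by (4), the second has mean at most $nN$. Applying this with $\Delta+\delta I$ in place of $\Delta$ and letting $\delta\to0$ proves the lower bound in (2).

### B. Upper Bound

Since $\Delta\preceq K$, the matrix $\Delta^{-1}-K^{-1}$ is positive semidefinite. Let $H$ be its symmetric square root, and put $P=I+HKH$. Then, for any vector $q$,

$$
|P|=|I+KH^2|=|K|/|\Delta|, \tag{5}
$$

$$
w-\Delta H(Hw+q)=\Delta K^{-1}w-\Delta Hq, \tag{6}
$$

$$
(\Delta K^{-1})K(\Delta K^{-1})^T+(\Delta H)(\Delta H)^T=\Delta(K^{-1}+H^2)\Delta=\Delta. \tag{7}
$$

A reader who accepts the coding theorem as it is used in [1]–[3] may stop here. Take $u=HCy+q$ with independent $q\sim\mathcal N(0,I)$. Then $u-HFz=Hw+q$, so the conditional mutual information $I(y;u|z)$ equals $\frac12\log|P|$, and the estimate $\Delta H(u-HFz)$ of $w$ has error covariance $\Delta$. We now build a code without that theorem.

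*The code.* For $\Sigma\succ0$, define the compact set

$$
B(\Sigma)=\{G\in\mathbb R^{n\times N}: GG^T\preceq N\Sigma\}.
$$

Since $B(\Sigma)=\Sigma^{1/2}B(I)$, its volume is $|\Sigma|^{N/2}\operatorname{vol}B(I)$.

Fix $t>1$ and let $M=\lceil N^2|tP|^{N/2}\rceil$. The codebook $\Pi$ is a homogeneous Poisson process in $\mathbb R^{n\times N}$ of intensity $\lambda=N/\operatorname{vol}B(I)$, independent of the signals. We use only that its law is invariant under translations, and that the number of points in a set of volume $a$ is Poisson with mean $\lambda a$ [14]. Each point receives an independent uniform label in $\{1,\dots,M\}$. Below, "first" refers to the lexicographic order.

- The encoder takes the first point $U$ of $\Pi$ in $HCY+B(I)$ and sends its label. We put $Q=U-HCY$. If there is no such point, it sends $1$ and we put $Q=0$.
- The decoder takes the first point $U'$ of $\Pi$ in $HFZ+B(tP)$ that carries the received label, and sets $\hat W=\Delta H(U'-HFZ)$. If there is no such point, it sets $\hat W=0$.

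*The quantization error.* The matrix $Q$ is a fixed function of the translated set $\Pi-HCY$, whose conditional law given $(Y,Z)$ is always the law of $\Pi$. Hence $Q$ is independent of $W$. Also $QQ^T\preceq NI$, so

$$
E\|WQ^T\|^2=\operatorname{tr}(K)\,E\|Q\|^2\le nN\operatorname{tr}(K).
$$

Thus $WQ^T/N\to0$ in probability, while $WW^T/N\to K$ by the law of large numbers. Since $QQ^T/N\preceq I$, $K\succ0$ and $t>1$, it follows that, with probability tending to one,

$$
\begin{bmatrix}W\\Q\end{bmatrix}\begin{bmatrix}W\\Q\end{bmatrix}^T\preceq Nt\begin{bmatrix}K&0\\0&I\end{bmatrix}. \tag{8}
$$

Multiply (8) on the left by $[\,H\ \ \ I\,]$ and on the right by its transpose, and do the same with $[\,\Delta K^{-1}\ \ -\Delta H\,]$. By the definition of $P$ and by (6)–(7), this gives

$$
HW+Q\in B(tP),\qquad W-\Delta H(HW+Q)\in B(t\Delta). \tag{9}
$$

*Decoding.* Say that the code fails if one of the following occurs:

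1. Inequality (8) is false.
2. The encoder finds no point.
3. The encoder finds $U$, and another point of $\Pi$ in $HFZ+B(tP)$ has the same label.

The second event has probability $e^{-N}$. For the third, the set $HFZ+B(tP)$ contains $N|tP|^{N/2}$ points on average. Since $U$ is chosen without regard to the labels, each other point shares its label with probability $1/M$. The third event therefore has probability at most $N|tP|^{N/2}/M\le1/N$. So the failure probability $p_N$ tends to zero. For each $N$, fix a labeled codebook whose failure probability is at most $p_N$.

If the code does not fail, then $U-HFZ=HW+Q$ by (3). The first part of (9) shows that $U'=U$, and the second then gives $W-\hat W\in B(t\Delta)$.

*Distortion and rate.* In all cases $\hat W\in\Delta H\,B(tP)$, so $\|\hat W\|^2=O(N)$ uniformly. Also $E\|W\|^4=O(N^2)$. By the Cauchy–Schwarz inequality, failures contribute $O(N\sqrt{p_N})$ to $E\|W-\hat W\|^2$. Consequently, as $N\to\infty$,

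$$
\frac1NE\big[(W-\hat W)(W-\hat W)^T\big]\preceq t\Delta+o(1)I,\qquad \frac1N\log M\to\frac12\log|tP|.
$$

Letting $t\downarrow1$ and using (5) proves the upper bound, and with it Theorem IV.1. ∎

## V. Conclusions and Discussions

We proved the formula of [1] directly from the definition of a code, for all jointly Gaussian signals and all $D$ with $\Sigma_{x|y,z}\prec D\preceq\Sigma_{x|z}$. The lower bound is the classical change-of-measure form of the Shannon lower bound (cf. [15]), and differs from that of [2] mainly in presentation. The main saving is in the upper bound, where the rate appears as the normalized logarithm of the ratio between the volumes searched by the decoder and by the encoder.

The slack $\delta$ in the definition of $R(D)$ plays no role in (2). Running the construction with $\Delta/t^2$ in place of $\Delta$ meets (4) exactly for large $N$, and the rate has the same limit as $t\downarrow1$.

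The boundary of the range needs no separate argument. The noise covariance in the test channel of [1] contains $(\Sigma_{x|z}-D)^{-1}$ and is undefined when $\Sigma_{x|z}-D$ is singular. The same issue was noted in [16] for the test channels of [2] and [5]. Here the source is scaled instead of the noise, as in [7], [10] and [16], and $H$ is never inverted. Distortion matrices that do not satisfy $D\preceq\Sigma_{x|z}$ lie outside the formula of [1] and are treated in [3].
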